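\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\POPS}{\mathrm{POPS}}

\begin{document}

\title{Routing Permutations Online in POPS Networks:\\
Tight Randomized Bounds for $d\ge g$\\ and the Cost of Avoiding Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Partitioned Optical Passive Stars (POPS) network with $g$ groups
of $d\ge g$ processors, each of which knows only the destination of its own
packet. A randomized algorithm is given that routes any permutation in
$O(d/g+\log^* g)$ slots with high probability. This is shown to be optimal
when a message carries at most one indivisible packet, and the term
$\log^* g$ is necessary even with unrestricted messages. Deterministic
algorithms need $\Omega(\log\log\log g)$ slots. Algorithms that never cause a
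conflict on a coupler need $\Omega(\log d)$ slots, which proves a conjecture
of Mei and Rizzi.
\end{abstract}

\section{Introduction}

A $\POPS(d,g)$ network \cite{clmtg} connects $n=dg$ processors by means of
$g^2$ passive optical couplers. Let $\mathbb{N}_m:=\{0,\dots,m-1\}$. The
processors form $g$ groups of size $d$, and $(a,i)$ denotes processor
$i\in\mathbb{N}_d$ of group $a\in\mathbb{N}_g$. Coupler $c(b,a)$ carries
light from group $a$, its \emph{sources}, to group $b$, its
\emph{destinations}. Time is divided into \emph{slots}. In a slot, on the
basis of what it has seen so far, every processor:
\begin{itemize}
\item sends one message on any subset of the $g$ couplers leaving its group;
\item listens to one of the $g$ couplers entering its group.
\end{itemize}
A coupler with exactly one sender delivers the message to all its listeners.
Two or more senders produce a \emph{conflict}, and nothing is delivered.

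Mei and Rizzi \cite{mr1} proved that $2\lceil d/g\rceil$ slots suffice to
route any permutation. Their schedule comes from an edge-coloring of a
bipartite multigraph, computed with knowledge of the whole permutation. When
the permutation arises during a computation, no processor has this knowledge,
and the schedule has to be found through the very couplers that are to be
scheduled. In this paper we determine, up to a constant factor and for all
$d\ge g$, what this costs a randomized algorithm: an additional
$\log^* g$ slots. We also show that, for $d=g$, this speed can be reached
neither without random choices nor without conflicts.

\section{Definition of the Problem and Related Work}

In the \emph{online permutation routing problem} each processor $v$ starts
with a packet and with its destination $\pi(v)$, where $\pi$ is a permutation
of the processors. It knows nothing else about $\pi$. An algorithm
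\emph{succeeds} if every processor outputs the content of the packet
addressed to it. Logarithms are in base~2 unless a base is shown, and
$\log^* x$ is the number of times the logarithm must be applied to bring $x$
down to at most~1.

The problem was studied by Datta and Soundaralakshmi \cite{ds}, who reduced
it to sorting. Rajasekaran and Davila \cite{rd} gave a randomized algorithm
using $O(d/g+\log g)$ slots. The best bounds known to us are those of a second
paper by Mei and Rizzi \cite{mr2}: for $d=\Omega(g)$, they obtain
$O(d/g+\log\log g)$ slots with high probability, and $O((d/g)\log g)$ slots
deterministically. Their lower bounds cover three restricted classes of
algorithms: oblivious ones, deterministic ones with a fixed communication
pattern, and deterministic ``two-hops'' ones. They conjecture that, for
$d=\Theta(g)$, every deterministic conflict-free algorithm needs
$\Omega(\log n)$ slots \cite[Conjecture~2.14]{mr2}.

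We prove the following.
\begin{enumerate}
\item For $d\ge g$, $O(d/g+\log^* g)$ slots suffice with probability
$1-g^{-\kappa}$, for any constant $\kappa$ (Theorem~\ref{thm:main}).
\item For $d\ge g$, every algorithm with constant success probability needs
$\log^* g-O(1)$ slots (Theorem~\ref{thm:rand}).
\item Every conflict-free algorithm needs $\Omega(\log d)$ slots, even if it
is randomized and errs with probability $1/3$ (Theorem~\ref{thm:free}). In
particular, the above conjecture is true.
\item For $d\ge g$, every deterministic algorithm needs
$\Omega(\log\log\log g)$ slots (Theorem~\ref{thm:det}). For $d=g$, this
separates deterministic from randomized routing with no hypothesis on the
algorithm.
\end{enumerate}
If packets are indivisible and a message carries at most one of them, then a
permutation without fixed points needs $n/g^2=d/g$ slots
\cite[Proposition~1]{mr1}. In that model, therefore, the randomized complexity
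of the problem is $\Theta(d/g+\log^* g)$ for all $d\ge g$.

Several of our tools come from other models. Trying a rapidly growing number
of colors at once is a technique of Schneider and Wattenhofer \cite{sw}, and
Halld\'orsson and Nolin \cite{hn} showed how to use it with short messages by
sampling from a small family of color sets. In their models a node hears all
its neighbors simultaneously. A POPS processor hears one coupler, so the
difficulty here is to find a successful trial and discard the others.
Theorem~\ref{thm:free} uses the polynomial method developed for
exclusive-write PRAMs by Dietzfelbinger, Kuty{\l}owski and Reischuk
\cite{dkr}. Theorem~\ref{thm:rand} follows the general plan of MacKenzie's
random adversary \cite{mac}, which gives an $\Omega(\log^* n)$ bound for load
balancing on a PRAM and was applied to optical $h$-relations in \cite{gjm};
see \cite{lw} for a related bound on balls into bins. Those bounds do not
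apply here: on a PRAM, and on the completely connected optical computer of
\cite{gjm}, a permutation is routed in one step.

\section{Routing Permutations Online in the POPS Network}

Throughout this section $d\ge g$. We first explain the idea for $d=g$. As in
\cite{mr2}, a packet going from group $a$ to processor $(b,y)$ travels through
groups $a\to r\to y\to b$, where $r$ is a \emph{color} given to the packet.
The last hop has no conflicts, and its receiver knows where to listen. The
first two hops have no conflicts if packets with the same $a$, or the same
$y$, have different colors. So the network must color the edges of a
bipartite multigraph.

A processor can try many colors in one slot, by sending on many couplers. It
cannot listen to all the answers. Instead, each successful color will jam all
the larger colors tried by the same packet, so that only the least successful
color is left.

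We will often use \emph{channel $i$ of group $a$}, for $i\in\mathbb{N}_g$: a
processor of group $a$ sends on $c(i,a)$, and in the next slot processor
$(i,a)$ repeats the message on $c(a,i)$, where any processor of group $a$ can
hear it. Distinct channels can be used at the same time.

\subsection{Online Routing: Getting to a Proper Coloring}

Suppose that each edge of a multigraph has a set of colors, its
\emph{palette}. A color in the palette of $e$ is \emph{free} for $e$ if it is
in the palette of no other edge meeting $e$. An edge with no free color is
\emph{stuck}.

\begin{proposition}\label{prop:palette}
In a bipartite multigraph of maximum degree at most $D$, let the edges choose
independent random palettes of at most $m$ colors. Assume that a palette lies
inside any fixed set of at most $2Dm$ colors with probability at most $\rho$.
Then each edge is stuck with probability at most $\rho$, and more than
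$\rho D+\lambda$ edges at a given node are stuck with probability at most
$\exp(-\lambda^2/(5Dm^2))$.
\end{proposition}

\begin{proof}
The first claim holds even when all the other palettes are fixed. For the
second, fix the palettes of the edges not incident with the given node $v$.
The number of stuck edges at $v$ then has mean at most $\rho D$. Change the
palette of one edge $f$ at $v$. If another edge $e$ at $v$ changes status,
then some color in the old or new palette of $f$ is held, among the edges at
$v$ other than $f$, by $e$ alone. So at most $2m+1$ edges at $v$ change
status, and McDiarmid's bounded differences inequality gives the claim.
\end{proof}

Palettes must also fit in a short message.

\begin{fact}\label{fact:walk}
Let $|Z|$ be a perfect square and $k\ge1$. From $O(\log|Z|+k)$ bits one can
specify a random set $Q\subseteq Z$, $|Q|\le 2k$, such that
$\Pr[Q\subseteq X]\le 2^{-k}$ whenever $|X|\le|Z|/4$.
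\end{fact}

Indeed, consider a regular graph whose nontrivial normalized eigenvalues are
at most $\alpha$ in absolute value. A $k$-step random walk from a uniform node
stays in a set of density $\beta$ with probability at most
$(\alpha+\beta)^k$ \cite[Theorem~3.6]{hlw}. A fixed power of the Margulis
graph \cite[Section~8]{hlw} has $|Z|$ nodes, constant degree and
$\alpha\le1/4$. Take as $Q$ the set of nodes visited.

\begin{theorem}\label{thm:color}
Let $\kappa>0$ be a constant, let $g$ be large enough, and let $\Delta$ be an
integer with $\sqrt g\le\Delta\le g/512$. Suppose that some of the processors
$(a,i)$ with $i<g$ hold one \emph{request} each, and that each request has a
\emph{target} in $\mathbb{N}_g$. Suppose that at most $\Delta$ requests are in
any group and at most $\Delta$ have any given target. Then in $O(\log^* g)$
slots, with messages of $O(\log g)$ bits and with probability at least
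$1-g^{-\kappa}$, each holder learns a color in $\mathbb{N}_{512\Delta}$, and
requests in the same group or with the same target get different colors.
\end{theorem}

\begin{proof}
Regard each request as an edge from its group to its target. Let
\[
k^*:=\lceil(\kappa+3)\log g\rceil,\quad k_0:=8,\quad
k_{j+1}:=\min\{2^{k_j},k^*\},\quad \Delta_j:=\frac{8\Delta}{2^jk_j}.
\]
We run stages $j=0,1,\dots$, up to and including the first with $k_j=k^*$.
There are at most $\log^* g+O(1)$ of them. Choose disjoint sets
$Z_j\subseteq\mathbb{N}_{512\Delta}$ such that $|Z_j|$ is a perfect square
between $2^{7-j}\Delta$ and $2^{8-j}\Delta$.

In stage $j$ every uncolored request draws a palette $Q\subseteq Z_j$ by
Fact~\ref{fact:walk}, with $k=k_j$. Its \emph{header} consists of its holder
$(a,i)$, its target $y$, and the description of $Q$. Except in slot~3,
processor $(x,z)$, $z<g$, listens to $c(x,z)$.
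\begin{enumerate}
\item The holder sends the header on $c(r,a)$ for all $r\in Q$.
\item If $(r,a)$ received a header, it forwards it on $c(y,r)$.
\item If $(y,r)$ received a header, it echoes it on $c(r,y)$, to which $(r,a)$
listens. If $(r,a)$ hears the echo, color $r$ is \emph{good} for the request.
\item If $r$ is good, $(r,a)$ sends the header on $c(a,r)$.
\item If $(a,r)$ received a header in slot~4, it sends a signal on $c(r',a)$
for all $r'\in Q$ with $r'\ge r$. Color $r'$ \emph{wins} if it is good and
$(r',a)$ receives a signal.
\item If $r'$ wins, $(r',a)$ reports this on $c(a,r')$.
\end{enumerate}
In two more slots $(a,r')$ passes the winning color to the holder through
channel $i$.

A color that is good for a request is in no other palette of the same group,
since it survived slot~1. Hence, if $r'$ is good for a request, the signals on
$c(r',a)$ in slot~5 come exactly from the good colors $r\le r'$ of that
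request. So the least good color wins, and no other does. By slots~1 and~2,
adjacent requests have no good color in common. As different stages use
different colors, the coloring is proper. Moreover, a free color is good, so
only stuck requests remain uncolored.

We claim that the uncolored requests have maximum degree at most $\Delta_j$
when stage $j$ begins. This holds for $j=0$. If it holds for $j$,
Proposition~\ref{prop:palette} applies with $m=2k_j$ and $\rho=2^{-k_j}$,
because $2\Delta_jm=2^{5-j}\Delta\le|Z_j|/4$. We have
\[
\rho\Delta_j\le\Delta_j/k_{j+1}=2\Delta_{j+1}/k_j\le\Delta_{j+1}/4 .
\]
Take $\lambda=\Delta_{j+1}/2=\Omega(\Delta/\log^2g)$. The claim then fails for
$j+1$ with probability at most $2g\exp(-\Omega(\Delta/\log^6g))$. In the last
stage each of the at most $g^2$ requests is stuck with probability at most
$g^{-\kappa-3}$. The union bound completes the proof.
\end{proof}

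\subsection{Online Routing: the Main Theorem}

Routing $d/g$ batches one after the other would multiply $d/g$ by
$\log^* g$. To obtain their sum, we first dispose of most packets with single
trials, and then call Theorem~\ref{thm:color} only twice.

\begin{theorem}\label{thm:main}
For every constant $\kappa>0$ and all $d\ge g$, a $\POPS(d,g)$ network can
route any permutation online in $O(d/g+\log^* g)$ slots with probability at
least $1-g^{-\kappa}$. Each message consists of at most one packet and
$O(\log n)$ further bits, and conflicts need not be distinguishable from
silence.
\end{theorem}

\begin{proof}
If $g$ is bounded by a constant, the processors broadcast their packets in
turn, in $n=O(d/g)$ slots. So let $g$ be large, and let $h:=\lceil d/g\rceil$.
The target of a packet addressed to $(b,j)$ is $y:=j\bmod g$. The multigraph
of groups and targets has maximum degree at most $gh$.

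Packets are first \emph{parked} in their target groups by \emph{rounds} of
four slots, adapted from \cite{mr2}. In round $\tau$, a participating packet
with color $r\in\mathbb{N}_g$ is sent on $c(r,a)$ to processor $(r,a)$, and
then on $c(y,r)$ to processor
$\bigl(y,\;r+g(\tau\bmod\lfloor d/g\rfloor)\bigr)$, which parks it. An
acknowledgment returns on $c(r,y)$ and $c(a,r)$. Thus the sender learns
whether its packet has been parked, and no packet is parked twice. A packet is
certainly parked if no adjacent packet uses the same color in the same round.

Let $h':=\min\{h,\lceil\log g\rceil\}$ and
$\Delta:=\lfloor g/(512h')\rfloor$. For $D=gh,gh/2,gh/4,\dots$, as long as
$D>\Delta$, run $\lceil 8D/g\rceil$ rounds, in which each unparked packet
chooses one pair (round, color) uniformly at random. Apply
Proposition~\ref{prop:palette} to these pairs, with $m=1$ and $\rho=1/4$. The
bound on the degree drops from $D$ to $D/2$, except with probability
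$2g\,e^{-D/80}$. Hence, after $O(h)$ rounds in total, the unparked packets
have maximum degree at most $\Delta$, except with probability
$e^{-\Omega(g/\log g)}$.

Consider first the case $h>h'$. Run $\lceil(\kappa+3)\log g\rceil=O(h)$
further rounds, in each of which every unparked packet tries a random color.
Each attempt fails with probability at most $1/2$, so some packet is left with
probability at most $g^{-\kappa-1}$.

Now consider the case $h=h'$. For $i<g$, call the processors $(a,i+\ell g)$,
$\ell\in\mathbb{N}_h$, a \emph{class}, with leader $(a,i)$. The members use
channel $i$ in turn, and in $2h$ slots the leader learns whether any of them
still has a packet. If so, it creates a request whose target is its own group.
Theorem~\ref{thm:color}, used with exponent $\kappa+1$, gives these leaders
colors $x<512\Delta$ that are distinct within each group. The leader announces
$x$ on channel $i$. Member $\ell$ then moves its packet to processor
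$(a,xh+\ell)$ through channel $xh+\ell$, which exists because
$512\Delta h\le g$. The remaining packets are now held by distinct processors
of index less than $g$. A second application of Theorem~\ref{thm:color}, with
their true targets, colors them properly, and one more round parks them all.

Finally, the parked packets are delivered. There have been $O(h)$ rounds and
$\lfloor d/g\rfloor\ge h/2$, so each processor has parked $O(1)$ packets. In a
\emph{sweep} of $h$ slots, each processor takes one of its parked packets. If
this is addressed to $(b,y+\ell g)$, it is sent on $c(b,y)$ in slot $\ell$ of
the sweep, while $(b,y+\ell g)$ listens to that coupler. No conflict occurs,
because destinations are distinct. After $O(1)$ sweeps all packets have
arrived.
\end{proof}

\section{Optimality}

In this section the network is made stronger. Messages are arbitrary strings,
so packets may be split, combined or encoded. A listener can tell a conflict
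from silence. Local computation is unlimited, and random bits are shared. The
\emph{history} of a processor consists of its input and of all it has heard.

Let $n\ge2$ and $N:=\lfloor n/2\rfloor$, so that $n\le3N$. Fix disjoint sets
$A$ and $B$ of $N$ processors each, called \emph{terminals}. From now on an
\emph{edge} is a pair $(s,t)\in A\times B$, and an \emph{input} is a matching
$M\subseteq A\times B$ with one bit on each of its edges. The corresponding
permutation exchanges the endpoints of every edge of $M$ and fixes all other
processors. For $(s,t)\in M$, the packet of $s$ contains the bit of the edge.
All other packets contain~0.

What a terminal knows at the start is its \emph{view}: whether it is matched,
by which edge, and, if it is a matched terminal of $A$, the bit of that edge.
So $t$ even knows who is sending to it. It only has to learn one bit.

\subsection{Algorithms with Small Conflicts}

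\begin{fact}[Nisan and Szegedy \cite{ns}]\label{fact:ns}
Suppose that a real polynomial of degree at most $D$ takes values in $\{0,1\}$
on $\{0,1\}^j$, and that its value at each of the $j$ unit vectors differs
from its value at the origin. Then $j\le2D^2$.
\end{fact}

\begin{theorem}\label{thm:free}
Suppose that an online routing algorithm for $\POPS(d,g)$ runs for $T$ slots
and succeeds on every input with probability at least $2/3$. Suppose also
that, for all inputs and random choices, no coupler ever has more than
$\ell\ge1$ simultaneous senders. Then
\[
T\ge\frac{\log d-9}{4\log(\ell+1)} .
\]
\end{theorem}

\begin{proof}
Fix the random bits, and let $D:=(\ell+1)^T$. A \emph{node} is a processor or
a coupler. The \emph{trace} of a processor is its final history, and that of a
coupler is the sequence of its $T$ outputs.

Take $j$ disjoint edges with fixed bits, and let $z\in\{0,1\}^j$ specify which
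of them form $M$. We claim that the indicator that a processor has a given
history after $\tau$ slots is a polynomial in $z$ of degree at most
$\delta:=(\ell+1)^\tau$. This is clear for $\tau=0$. Assume it for $\tau$. In
the next slot, the number $X$ of senders on a coupler, and the number $X_m$ of
senders of a message $m$ on it, have degree at most $\delta$. Since
$X\le\ell$, the indicators of silence and of output $m$ are
\[
\prod_{i=1}^{\ell}\frac{i-X}{i}
\qquad\text{and}\qquad
X_m\prod_{i=2}^{\ell}\frac{i-X}{i-1},
\]
and the indicator of a conflict is 1 minus the sum of all of these. They have
degree at most $\ell\delta$. A new history is an old history followed by an
output of the coupler it selects, so the claim follows. The indicator of a
trace of a coupler has degree at most $\sum_{\tau<T}\ell(\ell+1)^\tau\le D$.
Thus every trace has an indicator of degree at most $D$.

Say that an edge $e$ \emph{disturbs} a node $w$ if, for some bit, the trace of
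$w$ on $M=\{e\}$ differs from its trace on $M=\emptyset$. By
Fact~\ref{fact:ns}, at most $2D^2$ disjoint edges disturb $w$. By K\"onig's
theorem on matchings and covers, some set $O(w)$ of at most $2D^2$ terminals
meets all the edges that disturb $w$. If $w$ is a terminal, add it to $O(w)$.

Suppose that, for $M=\{(s,t)\}$, the trace of $t$ depends on the bit.
Initially only the history of $s$ depends on it. The dependence can pass only
from a processor to a coupler of which it is a source, and from a coupler to
one of its destinations. So there is a directed path of such links from $s$ to
$t$, all of whose nodes are disturbed by $(s,t)$. Let $w'$ be the first node
after $s$ with $t\in O(w')$, and let $w$ be its predecessor. Then $s\in O(w)$.

The network has $2ng$ links $(w,w')$. Hence the trace of $t$ depends on the
bit for at most $2ng(2D^2+1)^2\le162D^4N^2/d$ edges $(s,t)$. On one uniformly
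random edge with a random bit, the algorithm therefore succeeds with
probability at most $1/2+81D^4/d$. Averaging over the random bits gives
$D^4\ge d/486$.
\end{proof}

With $\ell=1$ and $d=\Theta(g)$, this proves Conjecture~2.14 of \cite{mr2}.
For $d=g$ the bound is attained, up to a constant factor, by the simulation of
a sorting network given there.

\subsection{Arbitrary Algorithms: the Adversary}

In the rest of the section $d\ge g$, so there are $g^2\le3N$ couplers and
$N\ge dg/3$. The symbol $K_0$ denotes a sufficiently large absolute constant.
An adversary will fix the input little by little, in such a way that each
processor depends on at most one terminal whose view is still open. It uses
the part already fixed to jam the couplers on which such terminals could meet.

To \emph{reveal} an edge is to disclose whether it belongs to $M$ and, if so,
its bit. To \emph{retire} a set of terminals is to reveal all their edges. An
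edge is \emph{live} if it is unrevealed and meets no revealed edge of $M$. A
terminal is live if it lies on a live edge. The views of all other terminals
are known.

Given a degree bound $\Delta\ge1$, let $q:=1/(8\Delta)$. For a graph
$H\subseteq A\times B$ of maximum degree at most $\Delta$, let $\mu_H$ be the
distribution that picks a matching $M\subseteq H$ with probability
proportional to $q^{|M|}$, and gives its edges independent uniform bits. If
some edges are revealed, even adaptively, the rest of the input has
distribution $\mu_{H'}$, where $H'$ is the new live graph and $q$ is unchanged.

\begin{proposition}\label{prop:mu}
The following hold under $\mu_H$.
\begin{enumerate}
\item[(a)] A terminal is matched with probability at most $1/8$. An edge of
$H$ is in $M$ with probability at least $1/(16\Delta)$.
\item[(b)] If a function $Y$ of the input changes by at most $\Lambda$ when
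one edge, with either bit, is added to $M$, then
$\Pr[Y\le\E Y-\lambda]\le\exp(-\lambda^2/(8\Lambda^2N))$.
\item[(c)] Let $G\subseteq H$ have at least $N\Delta/J$ edges. If
$H\setminus G$ is revealed, at least half of $G$ stays live, except with
probability at most $\exp(-N/(512J^2))$.
\end{enumerate}
\end{proposition}

\begin{proof}
The probability of $e\in M$ is $q$ times the probability that both endpoints
of $e$ are unmatched. It is thus at most $q$, which gives the first part of
(a), and consequently at least $3q/4$.

For (b), we show by induction on $|H|$ that, for every terminal $u$, the
conditional expectation of $Y$ given any view of $u$ is within $2\Lambda$ of
$\E_{H-u}Y$, and $|\E_HY-\E_{H-u}Y|\le\Lambda$. If $u$ is unmatched, the
conditional expectation equals $\E_{H-u}Y$. If $u$ is matched to $w$, it is
within $\Lambda$ of $\E_{H-u-w}Y$, which by induction is within $\Lambda$ of
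$\E_{H-u}Y$. The second case has probability at most $1/8$, so both assertions
follow. Now expose the views of the $N$ terminals of $A$ one at a time. Each
increment of the resulting martingale ranges over an interval of length at
most $4\Lambda$, and the Azuma--Hoeffding inequality applies.

In (c), the number of edges that stay live has mean at least $3|G|/4$ by (a).
Apply (b) with $\Lambda=2\Delta$.
\end{proof}

Fix a deterministic algorithm. A \emph{position after $\tau$ slots} consists
of some revealed information, together with the assignment to each processor
of at most one live terminal, its \emph{owner}. We require that every live
terminal own itself. We also require that, over all inputs consistent with the
revealed information, the history of each processor after $\tau$ slots be a
function of the view of its owner, and be constant if it has no owner. For
$\tau=0$ there is a position with nothing revealed.

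Consider a position with live graph $H$ of maximum degree at most $\Delta$,
and a parameter $K\ge K_0$. Let $k:=K^3$. The following notions refer to this
position and to the next slot. We say that a live terminal $u$ \emph{sends} on
a coupler $c$, or \emph{listens} to it, in a given view, if some processor
owned by $u$ then does so.
\begin{itemize}
\item $u$ is an \emph{idle sender} of $c$ if it sends on $c$ when unmatched.
\item An edge $e\in H$ \emph{triggers} $c$ through its endpoint $u$ if $u$
sends on $c$ when matched by $e$, for some value of the bit.
\item $e$ \emph{touches} $c$ through $u$ if it triggers $c$ through $u$, or
$u$ is an idle sender of $c$.
\item $e$ \emph{involves} $c$ if it touches $c$, or one of its endpoints
listens to $c$ when unmatched or when matched by $e$ with some bit.
\end{itemize}
The \emph{weight} of $c$ is
\[
w(c):=\#\{\text{idle senders of }c\}
      +\#\{\text{edges triggering }c\}/\Delta .
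\]
At most $w(c)\Delta$ edges touch $c$. A coupler is \emph{heavy} if $w(c)>K$
and \emph{light} otherwise. Let $L(u,e)$ be the set of light couplers that $e$
touches through $u$. Since a coupler has $d$ sources, for any $u$ and $c$,
\begin{equation}\label{eqn:other}
\text{at most $d$ edges at $u$ touch $c$ through their other endpoint.}
\end{equation}
As more is revealed, a coupler becomes \emph{jammed} once it has at least two
senders on every consistent input. An edge is \emph{clean} if all the heavy
couplers it touches are jammed and it involves at most $k$ light couplers.

\begin{proposition}\label{prop:heavy}
Let $K_0\le K\le\log g$ and $|H|\ge N\Delta/K$, and draw the rest of the input
from $\mu_H$. There is a set of terminals whose retirement leaves at least
$N\Delta/(20K)$ clean live edges, with probability at least $1-2/K$.
\end{proposition}

\begin{proof}
Let $S$ contain each terminal independently with probability $1/2$. We first
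show that retiring $S$ jams a coupler $c$ of weight $w>K$, except with
probability $e^{-\Omega(w)}$ over $S$ and the input.

If $c$ has at least $w/2$ idle senders, take $w/4$ of them on the same side
and expose their views in turn. Each is unmatched and in $S$ with conditional
probability at least $7/16$, and two such terminals jam $c$.

Otherwise, at least $w\Delta/2$ edges trigger $c$. Test them in turn for
membership in $M$, skipping those that meet an edge already found. Until $w/8$
edges have been found, at most $w\Delta/4$ are skipped. Each test succeeds
with conditional probability at least $1/(16\Delta)$. By the Chernoff bound,
at least $w/128$ edges are found, except with probability $e^{-\Omega(w)}$.
Each of them, independently with probability at least $1/4$, has a bit that
makes an endpoint send on $c$, and has that endpoint in $S$. Two such edges
jam $c$.

Let $X(S)$ be the number of edges of $H$ with no endpoint in $S$. Let $Z(S)$
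be the expected number, over the input, of edges of $H$ touching a heavy
coupler that is left unjammed. Then $\E X\ge N\Delta/(4K)$, and
\[
\E Z\le 3N\Delta\sup_{w>K}we^{-\Omega(w)}\le N\Delta/(8K^4).
\]
Fix $S$ with $X-K^3Z\ge N\Delta/(8K)$. As $X\le N\Delta$, we have
$Z\le N\Delta/K^3$. Retire $S$. By Proposition~\ref{prop:mu}(c) and Markov's
inequality, with probability at least $1-2/K$ at least $N\Delta/(16K)$ edges
stay live and at most $N\Delta/K^2$ touch an unjammed heavy coupler.

At most $6NK\Delta/k$ edges touch more than $k/2$ light couplers, and at most
$36N\Delta/k$ have an endpoint that owns more than $k/12$ processors. Every
other edge involves at most $k$ light couplers, since at most three views of
each endpoint are relevant. These losses are $O(N\Delta/K^2)$.
\end{proof}

To handle the light couplers, the adversary designates for each of them a set
of terminals, its \emph{tenants}. An edge is a \emph{shortcut} if one endpoint
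is a tenant of a light coupler $c$ and the other owns a source or a
destination of $c$. The structure of the network limits their number:
\begin{equation}\label{eqn:short}
\text{with at most $P$ tenants per coupler, there are at most
$2Pdg^2\le6PNg$ shortcuts.}
\end{equation}

\begin{proposition}\label{prop:advance}
Suppose that further edges are revealed, leaving a live graph $H'$ in which
every edge $e$ is clean, is not a shortcut, and satisfies:
\begin{enumerate}
\item[(T1)] for each endpoint $u$, every coupler in $L(u,e)$ is jammed or has
$u$ as a tenant;
\item[(T2)] every live tenant of a light coupler involved in $e$ is an
endpoint of $e$.
\end{enumerate}
Then the owners can be updated so as to give a position after one more slot.
\end{proposition}

\begin{proof}
Let $c$ be an unjammed coupler on which a live terminal $u$ sends in some view
that is still possible. Some $e\in H'$ touches $c$ through $u$. As $e$ is
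clean, $c$ is light, and by (T1) $u$ is a tenant of $c$. Let $u'$ be any live
terminal that sends on $c$, or listens to it, in a view that is still
possible. Some $e'\in H'$ at $u'$ involves $c$. By (T2), $u$ is an endpoint of
$e'$. Since $e'$ is not a shortcut, $u=u'$.

Processors with no live owner have known histories. Hence the output of each
coupler is either known, or determined by the view of a single live terminal;
in the second case no other live terminal listens to it. So a processor whose
owner is still live can keep that owner. Any other processor listens to a
known coupler, and takes as owner the terminal, if there is one, that
determines its output.
\end{proof}

\subsection{Randomized Algorithms}

Against a randomized algorithm, the adversary may decide what to reveal, but
the input is drawn from a fixed distribution. In this subsection $\Delta=N$.

\begin{proposition}\label{prop:rand}
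Let $K\ge K_0$ and $K':=2^{K^{11}}\le\sqrt g$. Consider a position with
$|H|\ge N^2/K$, and draw the rest of the input from $\mu_H$. With probability
at least $1-3/K$, the adversary reaches a position after one more slot with at
least $N^2/K'$ live edges.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:heavy}, assume that it succeeds, and let $G$ be
the set of clean live edges. Declare $u$ a tenant of a light coupler $c$ if
$u$ is an idle sender of $c$, or at least $N/K^6$ edges of $H$ trigger $c$
through $u$. A light coupler has at most $2K^7$ tenants. Let $U(c)$ be the set
of edges of $G$ that trigger $c$ through an endpoint that is not a tenant.
Then $|U(c)|\le KN$ and, by (\ref{eqn:other}), $U(c)$ has maximum degree at
most $N/K^6+d\le2N/K^6$.

An edge of $G$ is a \emph{candidate} if it is not a shortcut and belongs to no
$U(c)$ with $|U(c)|<N/K^2$. By (\ref{eqn:short}), and since there are at most
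$3N$ couplers, these conditions exclude $O(N^2/K^2)$ edges. So there are at
least $N^2/(40K)$ candidates.

Given a set $S$ of terminals, say that a candidate $e$ \emph{survives} if:
\begin{enumerate}
\item[(i)] its endpoints are outside $S$, and all other tenants of the light
couplers it involves are in $S$;
\item[(ii)] neither endpoint is matched to a terminal of $S$;
\item[(iii)] whenever $e\in U(c)$, the matching $M$ contains two edges of
$U(c)$ that lie inside $S$ and whose bits make an endpoint send on $c$.
\end{enumerate}

We bound the probability that $e$ survives when $S$ is uniformly random.
Expose the edges at the endpoints of $e$. With probability at least $3/4$,
none is in $M$. Next, perform two \emph{searches} for each of the at most $k$
couplers $c$ with $e\in U(c)$. A search takes $b:=\lfloor N/(8K^5)\rfloor$
unexposed edges of $U(c)$ that meet neither $e$ nor an edge found earlier, and
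tests them until one is found in $M$. Enough edges are available:
$|U(c)|\ge N/K^2$, earlier searches tested at most $2kb\le N/(4K^2)$ edges, and
at most $(4k+2)\cdot2N/K^6$ edges of $U(c)$ meet $e$ or an edge found earlier.
By Proposition~\ref{prop:mu}(a), a search finds an edge with a suitable bit
with conditional probability at least
\[
\tfrac12\bigl(1-(1-\tfrac1{16N})^b\bigr)\ge K^{-6}.
\]
If all searches succeed, it is enough that $S$ avoid the endpoints of $e$ and
contain at most $4k+2kK^7$ other specified terminals. So $e$ survives with
probability $2^{-O(K^{10})}$. We can therefore fix $S$ so that the expected
number of survivors is at least $4N^2/K'$.

Adding an edge $f$ to $M$ affects (ii) for at most $2N$ candidates. It affects
(iii) for at most $kKN$ candidates, because $f$ lies in at most $k$ of the
sets $U(c)$. By Proposition~\ref{prop:mu}(b) with $\Lambda=2K^4N$, there are
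at least $2N^2/K'$ survivors, except with probability
$\exp(-\Omega(g/K^8))$.

Retire $S$. This determines the survivors, and they are still live by (i) and
(ii). Reveal all other edges. By Proposition~\ref{prop:mu}(c), at least
$N^2/K'$ survivors stay live, except with probability $e^{-\Omega(g)}$. They
satisfy (T1) by (iii) and (T2) by (i), so Proposition~\ref{prop:advance}
applies. As $K\le\log g$, the total failure probability is at most $3/K$.
\end{proof}

\begin{theorem}\label{thm:rand}
For every $\varepsilon>0$ there is a constant $C$ with the following property.
If $d\ge g$, then any randomized online routing algorithm for $\POPS(d,g)$
that runs for at most $\log^* g-C$ slots succeeds with probability less than
$\varepsilon$ on some input.
\end{theorem}

\begin{proof}
Draw the input from $\mu_{A\times B}$. By averaging, it is enough to bound the
success probability of a deterministic algorithm that runs for
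$T\le\log^* g-C$ slots. By choosing $C$ large we may assume that $g$ is large.
Increase $K_0$ so that $K_0\ge12/\varepsilon$, and let
$K_{\tau+1}:=2^{K_\tau^{11}}$. Since $K_{\tau+1}^{12}\le2^{K_\tau^{12}}$, we
have $\log^*(K_T^{12})\le T+\log^*(K_0^{12})$. Thus $K_T^{12}<g$ when $C$ is
large enough.

Apply Proposition~\ref{prop:rand} $T$ times. Except with probability
$\sum_\tau3/K_\tau\le\varepsilon/2$, we reach a position after $T$ slots whose
live graph $H$ has at least $N^2/\sqrt g$ edges. By
Proposition~\ref{prop:mu}(a) and~(b), $|M\cap H|\ge N/(32\sqrt g)$ except with
probability $e^{-\Omega(g)}$. For each $(s,t)\in M\cap H$, processor $t$ owns
itself, so its output is determined by $M$ and the revealed information. Given
these, the bits on $M\cap H$ are independent and uniform. All the outputs are
correct with probability at most $2^{-|M\cap H|}$, and the theorem follows.
\end{proof}

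\subsection{Deterministic Algorithms}

Against a deterministic algorithm the adversary chooses the input, so it can
afford a sparse live graph. It only has to keep the live edges spread over
many terminals. The next proposition confines the exponential loss to the
degree. Its proof uses the standard decomposition of a set system into kernels
and well-spread remainders, familiar from work on sunflowers \cite{alwz}.

\begin{proposition}\label{prop:det}
Let $K\ge K_0$ and $2^{K^8}d\le\Delta\le N$. Consider a position whose live
graph has maximum degree at most $\Delta$ and at least $N\Delta/K$ edges. Then
some position after one more slot has a live graph of maximum degree at most
$\Delta'$ with at least $N\Delta'/K^{12}$ edges, where
$2^{-K^7}\Delta\le\Delta'\le\Delta$.
\end{proposition}

\begin{proof}
The hypothesis implies $K\le\log g$. Fix a successful outcome of
Proposition~\ref{prop:heavy}, and let $G$ be the set of clean live edges. Put
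\[
\gamma:=K^{-9},\quad \eta:=\gamma^k/k,\quad R:=K^2\eta^{-k},\quad
p:=\gamma^k/R^2,\quad \Delta':=40p\Delta .
\]
Both $1/p$ and $R/\eta$ are $2^{O(K^6\log K)}$. Hence $\Delta'$ is in the
stated range, $p\Delta\ge1$, and $d\le\eta\Delta/R$.

\emph{Families.} At each terminal $u$, group the edges of $G$ as follows.
While the set $E$ of ungrouped edges at $u$ has size at least $\Delta/K^2$,
take an inclusion-maximal set $C$ of couplers such that $C\subseteq L(u,e)$
for at least $\eta^{|C|}|E|$ edges $e\in E$. The empty set has this property,
and $|C|\le k$. These edges form a \emph{family} with \emph{kernel} $C$. Its
\emph{share}, defined as its size divided by $\Delta$, is at least $1/R$. By
maximality, a coupler outside $C$ belongs to $L(u,e)$ for less than a fraction
$\eta$ of the family. In particular, $C$ contains every light coupler of which
$u$ is an idle sender. Since at most $K\Delta$ edges touch a light coupler
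$c$,
\begin{equation}\label{eqn:share}
\text{the families whose kernel contains $c$ have total share at most $2K$.}
\end{equation}

Discard the at most $2N\Delta/K^2$ edges left ungrouped at some endpoint. For
any other edge $e$ and an endpoint $u$, let $a(u,e)$ be the share of the
family of $e$ at $u$. The couplers of $L(u,e)$ outside the kernel of this
family are \emph{petals} of $e$. Let $P(e)$ be the set of petals arising from
both endpoints. Then $|P(e)|\le k$, and $e$ triggers each of its petals. Let
$U(c):=\{e:c\in P(e)\}$. By (\ref{eqn:other}), $U(c)$ has maximum degree at
most $\eta\Delta+d\le2\eta\Delta$.

Exclude the edges that belong to some $U(c)$ with $|U(c)|<\Delta/K^2$. Exclude
also those that would be shortcuts if each terminal were a tenant of all the
couplers in all its kernels. By (\ref{eqn:share}) there would be at most $2KR$
tenants per coupler, so by (\ref{eqn:short}) this excludes at most
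$12KRNg\le N\Delta/K^2$ edges. At least $N\Delta/(40K)$ edges are left. Call
them \emph{candidates}.

\emph{Random choices.} Make the following choices independently.
\begin{itemize}
\item Each terminal picks at most one of its families, each with probability
equal to its share, and becomes a tenant of the couplers in that kernel.
\item Each terminal is \emph{kept} with probability $K^{-5}$.
\item Each light coupler $c$ with $|U(c)|\ge\Delta/K^2$ is \emph{marked} with
probability $\gamma$. If marked, it draws two independent uniform edges of
$U(c)$, its \emph{jammers}. Different draws count as different jammers, even
if they give the same edge.
\item Each candidate $e=(s,t)$ tosses a coin that shows heads with probability
$\gamma^{k-|P(e)|}/(R^2a(s,e)a(t,e))\le1$.
\end{itemize}
A candidate is \emph{selected} if both endpoints pick the families containing
it, all its petals are marked, and its coin shows heads. This has probability
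exactly $p$. Condition on the event that $e$ is selected and both its
endpoints are kept. We say that $e$ then \emph{survives} unless one of the
following occurs.

(1) \emph{An endpoint $u$ lies on more than $\Delta'$ selected edges.} All
these edges are in the family of $e$ at $u$, of share $a$ say. Another
candidate $e'$ in that family is selected with conditional probability
$\gamma^{k-|P(e')\cap P(e)|}/(R^2a)$. This is $p/a$ if $e'$ has no petal in
common with $e$, and at most $1/(R^2a)$ in any case. By (\ref{eqn:other}), at
most $k(\eta a\Delta+d)\le2k\eta a\Delta$ edges of the family have a petal in
common with $e$. The expected number of selected edges at $u$ is therefore at
most
\[
1+p\Delta+2k\eta\Delta/R^2=1+3p\Delta\le\Delta'/10 .
\]
So (1) has probability at most $1/5$.

(2) \emph{A kept terminal outside $e$ is a tenant of a light coupler involved
in $e$.} By (\ref{eqn:share}) this has probability at most
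$k\cdot2K\cdot K^{-5}=2/K$.

(3) \emph{The edge $e$ meets a jammer, or a jammer of a petal of $e$ meets
another jammer.} Fix $e$ or one of the at most $2k$ jammers of its petals, and
let $z$ be one of its endpoints. Any other jammer of a coupler $c$ contains
$z$ with probability at most $K^2\deg_{U(c)}(z)/\Delta$. Also,
$\sum_c\deg_{U(c)}(z)\le k\Delta$. Counting separately the petals of $e$ and
the remaining couplers, the expected number of other jammers containing $z$ is
at most $4k\eta K^2+2\gamma kK^2$. So (3) has probability
$O(\gamma k^2K^2)=O(1/K)$.

Hence each candidate survives with probability at least $pK^{-10}/2$. Fix an
outcome with at least $pN\Delta/(80K^{11})\ge N\Delta'/K^{12}$ survivors. Put
into $M$ every jammer that meets no other jammer, with a bit that makes an
endpoint send on its coupler. Leave the survivors unrevealed, and declare all
other live edges absent. By (3), the survivors are live and all their petals
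are jammed, which gives (T1). Every live terminal is kept, so (2) gives (T2).
By (1), the maximum degree is at most $\Delta'$. Now apply
Proposition~\ref{prop:advance}.
\end{proof}

\begin{theorem}\label{thm:det}
If $d\ge g$, every deterministic online routing algorithm for $\POPS(d,g)$
needs at least $\log_{12}\log\log g-O(1)$ slots on some input.
\end{theorem}

\begin{proof}
Let $K_\tau:=K_0^{12^\tau}$, and suppose that the algorithm always stops
within $T$ slots, where $K_T\le\log g$. Start with nothing revealed and
$\Delta_0=N$. We apply Proposition~\ref{prop:det} $T$ times, maintaining
$\Delta_\tau\ge2^{-K_\tau}N$. Its hypothesis holds for $\tau<T$, because
$N\ge dg/3$ and $K_\tau^{12}\le\log g$. The bound on $\Delta_\tau$ is
preserved, because $K_\tau+K_\tau^7\le K_{\tau+1}$.

After $T$ slots some edge $(s,t)$ is still live. Add it to the revealed part
of $M$. Since $t$ owns itself, its output is the same for both values of the
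bit, and so it is wrong for one of them. Hence $K_T>\log g$.
\end{proof}

\section{Conclusion}

A permutation known in advance is routed on a $\POPS(d,g)$ network in
$2\lceil d/g\rceil$ slots \cite{mr1}. For $d\ge g$ and messages of one packet,
Theorems~\ref{thm:main} and~\ref{thm:rand} show that an unknown permutation
takes $\Theta(d/g+\log^* g)$ randomized slots. For $d=g$, forbidding conflicts
raises the complexity from $\Theta(\log^* n)$ to $\Theta(\log n)$, and
forbidding random choices raises it to at least $\Omega(\log\log\log n)$.

We have not determined the deterministic complexity when arbitrary conflicts
are allowed. For $d=g$ it lies between $\Omega(\log\log\log n)$ and
$O(\log n)$. By Theorem~\ref{thm:free}, the other conjecture of Mei and Rizzi,
that some optimal deterministic algorithm is conflict-free
\cite[Conjecture~2.13]{mr2}, would place it at the upper end. The randomized
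complexity for $d$ much smaller than $g$ is also left open.

\end{document}
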